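\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}

\title{One Variance Bound Suffices: A Short Proof of Asymptotic Normality
and Efficiency for Graph-Weighted Regression Adjustment Under Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network experiment, the regression adjustment that predicts outcomes best
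need not give the most precise treatment effect estimator. The GAUGER estimator
of Shi, Lyu and Lu fits its coefficient with a graph-weighted loss instead. Their
main theorem states that this estimator is asymptotically normal, with the
smallest variance among linear adjustments. Their proof combines a variance bound
for sums over edges with the Chen--Shao Berry--Esseen theorem and Wedin's
perturbation theorem for pseudoinverses. In this paper, we give a short,
self-contained proof that uses neither theorem. The key observation is that the
graph-weighted loss, applied to the centered oracle residuals, also governs the
derivative of the oracle estimator's characteristic function. One counting bound
therefore gives both consistency of the coefficient and normality. The proof
covers rank-deficient features and needs weaker conditions than the original.
\end{abstract}

\section{Introduction}

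\subsection{Background}
Under \emph{interference}, the treatment of one unit can change the outcome of
another. Inverse probability weighting still gives unbiased estimators in a
randomized experiment \citep{aronow2017}, but the weighted outcomes of nearby
units are correlated, and an efficient adjustment has to account for this.

\citet{shi2026}, henceforth SLL, do so with \emph{graph-weighted exposure-level
residualization} (GER), which sums products of residuals over the edges of a
dependency graph. Their main result (Theorem~4.2 there) says that the estimator
calibrated by this loss has the same normal limit as the best linear adjustment.
Their argument has two separate branches. Normality of the oracle estimator comes
from the Berry--Esseen theorem of \citet{chen2004}, which rests on Stein's
equation and concentration inequalities. Consistency of the coefficient comes from
a variance bound for double sums and the perturbation theory of \citet{wedin1973}.

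\subsection{Our contributions}
We show that the variance bound is enough for both branches. We prove it in a few
lines (Lemma~\ref{lem:edge}) and use it in two ways.

\emph{Normality.} Let $W$ be the standardized oracle estimator and $\varphi$ its
characteristic function. One Taylor expansion gives
$\varphi'(t)=-t\,\E(Qe^{\ii tW})+o(1)$, where $Q$ is the GER quadratic form in the
summands of $W$. The variance bound gives $Q\to1$, and hence
$\varphi(t)\to e^{-t^2/2}$. No central limit theorem is invoked.

\emph{Consistency.} The GER score at the oracle coefficient has mean zero, so the
variance bound shows that it is small. A one-line identity turns this into a bound
on the coefficient error, without comparing two pseudoinverses.

The complete proof is Appendix~\ref{app:proof}. Beyond elementary inequalities, it
uses only L\'evy's continuity theorem, Slutsky's lemma and Weyl's eigenvalue
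inequality. It also replaces the logarithmic growth conditions of SLL by one rate
condition, and it does not use second-order positivity.

\subsection{Related work}
Precision guarantees for regression adjustment go back to \citet{lin2013} and
\citet{li2017}. They can fail under interference \citep{gao2023}. \citet{lu2024},
\citet{wang2025} and \citet{zhao2026} obtain guarantees in several interference
models by estimating a variance-minimizing coefficient. We use the standard
control-variate notation of this literature.

Our techniques are classical. The differential equation for $\varphi$ is the
characteristic-function form of the method of \citet{stein1972}, due to
\citet{tikhomirov1980}. The closest precedent is \citet{bolthausen1982}, whose
decomposition for mixing random fields we follow. The form $Q$ also appears in
Stein bounds for dependency graphs; see \citet[Section~3.2]{ross2011}. Citing such
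a bound, or the recent one of \citet{janisch2026}, in place of Chen--Shao would
still import an analysis of Stein's equation, which we avoid.
Lemma~\ref{lem:edge} is a version of SLL's double-sum bound, and our treatment of
discarded eigenvectors is an elementary case of the idea of \citet{davis1970}.
What we add is the reduction of SLL's theorem to that single lemma.

\section{A design-based setup}\label{sec:setup}

There are $n$ units. The random treatment assignment determines an exposure $D_i$
for unit $i$, and we observe $Y_i=Y_i^{(D_i)}$. The potential outcomes $Y_i^{(d)}$
and feature vectors $F_i^{(d)}$ are nonrandom. For two levels $d_1\ne d_2$, the
estimand and the inverse probability weights are
\[
\tau=\frac1n\sum_{i=1}^n\bigl(Y_i^{(d_1)}-Y_i^{(d_2)}\bigr),\qquad
w_{ik}=\frac{\ind(D_i=d_k)}{\pi_i^{(d_k)}},\qquad
\pi_i^{(d)}=\mathbb{P}(D_i=d).
\]

Let $\Delta$ be a symmetric $0$--$1$ matrix with unit diagonal, and write
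$i\sim j$ when $\Delta_{ij}=1$. As in the proofs of SLL, $\Delta$ is a
\emph{dependency graph}: $(D_i)_{i\in I}$ and $(D_j)_{j\in J}$ are independent
whenever no $i\in I$ and $j\in J$ satisfy $i\sim j$. The leading example is the
two-hop graph of the network, for one-hop exposures and independent treatments.
Appendix~\ref{app:pairwise} shows that the theorem would be false with a merely
pairwise reading of this condition.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$
for the Frobenius norm, and $\dagger$ for the Moore--Penrose inverse.

\section{Model adjustment under interference: efficiency as a projection}

\paragraph{AIPW estimators.}
For $\beta=(\beta_1^\top,\beta_2^\top)^\top\in\mathbb{R}^p$, the augmented inverse
probability weighting (AIPW) estimator is $\hat\tau_\beta=\hat\mu_1-\hat\mu_2$,
where
\[
\hat\mu_k=\frac1n\sum_{i=1}^n
\Bigl\{w_{ik}\bigl(Y_i-F_i^{(d_k)\top}\beta_k\bigr)+F_i^{(d_k)\top}\beta_k\Bigr\}.
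\]
Put $s_n=\sqrt{n\kappa_n}$, where $\kappa_n>0$ is the variance scale in
Assumption~\ref{asp}. This normalization cancels from all estimators. Define
\[
T_i=\frac{w_{i1}Y_i^{(d_1)}-w_{i2}Y_i^{(d_2)}}{s_n},\qquad
Z_i=\frac1{s_n}\begin{pmatrix}(w_{i1}-1)F_i^{(d_1)}\\[2pt]
-(w_{i2}-1)F_i^{(d_2)}\end{pmatrix}.
\]
Both are observed functions of $D_i$, and $\E Z_i=0$. With $T=\sum_iT_i$ and
$Z=\sum_iZ_i$,
\begin{equation}\label{eq:cv}
\hat\tau_\beta=\frac{s_n}{n}\,(T-Z^\top\beta).
\end{equation}

\paragraph{Variance structure.}
Define the oracle coefficient and residuals by
\[
\Sigma=\cov(Z),\quad \beta^*=\Sigma^\dagger\cov(Z,T),\quad
R_i=T_i-Z_i^\top\beta^*,\quad R=\sum_iR_i,\quad \sigma^2=\var(R).
\]
This is SLL's oracle coefficient. Indeed, if $\Lambda$ is the covariance matrix of
the signed weights $((w_{i1})_i,(-w_{i2})_i)$, $\mathbf F$ the block-diagonal
feature matrix and $\mathbf Y$ the stacked potential outcomes, then
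$s_n^2\Sigma=\mathbf F^\top\Lambda\mathbf F$ and
$s_n^2\cov(Z,T)=\mathbf F^\top\Lambda\mathbf Y$. The following is the usual
least-squares decomposition.

\begin{theorem}[Mean and variance of linear adjustments]\label{thm:proj}
We have $\cov(Z,R)=0$. For every nonrandom $\beta$, $\E\hat\tau_\beta=\tau$ and
\begin{equation}\label{eq:pyth}
\var(T-Z^\top\beta)=\sigma^2+(\beta-\beta^*)^\top\Sigma(\beta-\beta^*).
\end{equation}
\end{theorem}

\section{Calibration and the main theorem}

\subsection{The GER coefficient}
For two families $(U_i)$ and $(V_i)$ of vectors or scalars, define the
\emph{edge sum}
\[
K(U,V)=\sum_{i\sim j}U_iV_j^\top ,
\]
taken over ordered pairs and including $i=j$. Put $\hat\Sigma=K(Z,Z)$. Up to the
factor $s_n^2$, the GER loss is
\begin{equation}\label{eq:loss}
\sum_{i\sim j}(T_i-Z_i^\top\beta)(T_j-Z_j^\top\beta)
=K(T,T)-2\beta^\top K(Z,T)+\beta^\top\hat\Sigma\beta .
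\end{equation}
In their proof, SLL solve its normal equations with the pseudoinverse trimmed to
rank $r=\operatorname{rank}\Sigma$. We study the same coefficient,
\begin{equation}\label{eq:ger}
\hat\beta=\hat\Sigma_r^\dagger K(Z,T),
\end{equation}
where $\hat\Sigma_r$ keeps the $r$ eigenvalues of $\hat\Sigma$ that are largest in
absolute value and sets the others to zero. If $\Sigma$ has full rank, or if
\eqref{eq:loss} has a minimizer almost surely, then exact minimization gives the
same treatment effect estimate with probability tending to one
(Appendix~\ref{app:trim}).

\subsection{Theoretical results}
We let $n\to\infty$ along a sequence of finite populations.
Assumption~\ref{asp} collects the regularity conditions, all of which follow from
those of SLL.

\begin{theorem}[Convergence of the coefficient]\label{thm:beta}
Under Assumption~\ref{asp},
\[
\|\hat\beta-\beta^*\|=O_p(\alpha_n),\qquad\text{where}\quad
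\alpha_n=\frac{\delta_n^{3/2}\eta_n^2M_n^2}{n^{1/2}\kappa_n}\to0 .
\]
\end{theorem}

Estimating the coefficient thus has no first-order cost, as the main theorem
records.

\begin{theorem}[Asymptotic normality and efficiency]\label{thm:main}
Under Assumption~\ref{asp},
\[
\frac{\hat\tau_{\hat\beta}-\tau}{\sqrt{\var(\hat\tau_{\beta^*})}}
\xrightarrow{d}\mathcal N(0,1).
\]
Moreover, $\var(\hat\tau_{\beta^*})\le\var(\hat\tau_\beta)$ for every $n$ and every
$\beta\in\mathbb{R}^p$.
\end{theorem}

The variances here are exact, so the statement in terms of asymptotic variances
follows.

\section{Discussion}
Normality and consistent calibration both follow from the concentration of edge
sums. The argument places no restriction on the number of features beyond the norm
and eigenvalue bounds. When $\eta_n$, $M_n$ and $1/\kappa_n$ are bounded, it allows
dependency degrees of order $o(n^{1/4})$.

SLL's appendices also give a Berry--Esseen rate for the oracle estimator and a
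conservative variance estimator. These are separate from the main theorem, and we
neither use nor reprove them. Like SLL's theorem, ours treats the features as
nonrandom. Features trained on the same experiment would need a further argument.

\appendix

\section{Regularity assumptions}\label{app:asp}

\begin{assumption}\label{asp}
There are constants $\lc,\uc>0$ and positive sequences
$\eta_n,M_n,\delta_n,\kappa_n$ such that the following hold for all large $n$, all
units $i$ and $k=1,2$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Positivity}: $\pi_i^{(d_k)}\ge1/\eta_n$.
\item \emph{Boundedness}: $|Y_i^{(d_k)}|\le M_n$ and $\|F_i^{(d_k)}\|\le M_n$.
\item \emph{Dependency degree}: at most $\delta_n$ units $j$ satisfy $j\sim i$.
\item \emph{Stability}: $\var(T)\le\uc$ and $\sigma^2\ge\lc$. The matrix $\Sigma$
has rank $r\ge1$, and its nonzero eigenvalues are at least $\lc$.
\item \emph{Rate}: $\rho_n:=\delta_n^2\eta_n^3M_n^3/(n^{1/2}\kappa_n^{3/2})\to0$.
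\end{enumerate}
\end{assumption}

SLL assume (a)--(c) with $\eta_n,M_n,\delta_n$ bounded by powers of $\log n$, and
they assume $\liminf\kappa_n>0$. This gives (e). Their stability condition places
between two positive constants the $r$ nonzero eigenvalues of $\Sigma$ and the
eigenvalues of two $2\times2$ matrices. These are the covariance matrices of
\[
s_n^{-1}\Bigl(\sum_iw_{i1}y_{i1},\ -\sum_iw_{i2}y_{i2}\Bigr)
\quad\text{for}\quad y_{ik}=Y_i^{(d_k)}
\quad\text{and for}\quad y_{ik}=Y_i^{(d_k)}-F_i^{(d_k)\top}\beta_k^* .
\]
Their quadratic forms at $(1,1)^\top$ are $\var(T)$ and $\sigma^2$, which gives (d).

\section{Proof}\label{app:proof}

Throughout, $n$ is large and implied constants depend only on $\lc$ and $\uc$.

\subsection{Proof of Theorem \ref{thm:proj}}
\begin{proof}
Unbiasedness follows from $\E w_{ik}=1$. If $\Sigma v=0$, then $v^\top Z=0$ almost
surely, so $v^\top\cov(Z,T)=0$. Thus $\cov(Z,T)$ lies in the range of $\Sigma$, and
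$\cov(Z,R)=\cov(Z,T)-\Sigma\beta^*=0$. Taking variances in
$T-Z^\top\beta=R-Z^\top(\beta-\beta^*)$ gives \eqref{eq:pyth}.
\end{proof}

\subsection{Statement and proof of Lemma \ref{lem:edge}}

\begin{lemma}[Edge sums estimate covariances]\label{lem:edge}
Let $U_i$ and $V_i$ be functions of $D_i$ with norm at most $B$, and suppose
$\E U_i=0$. Then
\[
\E\Bigl\|K(U,V)-\cov\Bigl(\sum_iU_i,\sum_jV_j\Bigr)\Bigr\|_{\mathrm F}^2
\le4n\delta_n^3B^4 .
\]
\end{lemma}

\begin{proof}
We have $\cov(U_i,V_j)=\E U_iV_j^\top$, and this vanishes unless $i\sim j$. The
difference in the statement is therefore $\sum_{i\sim j}H_{ij}$, where
$H_{ij}=U_iV_j^\top-\E U_iV_j^\top$ is centered and
$\E\|H_{ij}\|_{\mathrm F}^2\le B^4$. There are at most $n\delta_n$ pairs $i\sim j$.
The terms $H_{ij}$ and $H_{kl}$ are independent unless one of $k,l$ is adjacent to
one of $i,j$. For given $(i,j)$, this leaves at most $4\delta_n^2$ pairs $k\sim l$.
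So the expanded square has at most $4n\delta_n^3$ terms with nonzero expectation,
and each expectation is at most $B^4$ by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem \ref{thm:beta}}\label{app:beta}
\begin{proof}
We first record the sizes of the summands. Put $b=\eta_nM_n/s_n$, so that
$\rho_n=n\delta_n^2b^3$ and $\alpha_n^2=n\delta_n^3b^4$. Since $\beta^*$ lies in the
range of $\Sigma$, \eqref{eq:pyth} at $\beta=0$ gives
$\lc\|\beta^*\|^2\le\var(T)\le\uc$. Hence
\begin{equation}\label{eq:size}
\|\beta^*\|=O(1),\qquad |T_i|\le b,\qquad \|Z_i\|\le\sqrt2\,b,\qquad |R_i|=O(b).
\end{equation}
Also $\lc\le\E\|Z\|^2=\sum_{i\sim j}\E Z_i^\top Z_j\le2n\delta_nb^2
=2\rho_n^2/\alpha_n^2$, so
\begin{equation}\label{eq:rate}
\alpha_n=O(\rho_n)\to0,\qquad \alpha_n\|Z\|=O_p(\rho_n).
\end{equation}
As $\cov(Z,R)=0$, Lemma~\ref{lem:edge} now gives
\[
\epsilon:=\|\hat\Sigma-\Sigma\|=O_p(\alpha_n),\qquad \|K(Z,R)\|=O_p(\alpha_n).
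\]

Work on the event $\epsilon<\lc/2$, whose probability tends to one. By Weyl's
inequality, corresponding ordered eigenvalues of the symmetric matrices
$\hat\Sigma$ and $\Sigma$ differ by at most $\epsilon$. So the $r$ retained
eigenvalues exceed $\lc/2$, and the discarded ones lie in $[-\epsilon,\epsilon]$.
The matrix $P=I-\hat\Sigma_r^\dagger\hat\Sigma$ is the orthogonal projection onto
the discarded eigenvectors. It follows that
\[
\|\hat\Sigma_r^\dagger\|\le2/\lc,\qquad
\|P\Sigma\|\le\|P\hat\Sigma\|+\epsilon\le2\epsilon .
\]
Substitute $K(Z,T)=K(Z,R)+\hat\Sigma\beta^*$ in \eqref{eq:ger} and use
$\beta^*=\Sigma\Sigma^\dagger\beta^*$ to get
\[
\hat\beta-\beta^*=\hat\Sigma_r^\dagger K(Z,R)-P\Sigma\,\Sigma^\dagger\beta^* .
\]
The right side has norm at most
$(2/\lc)\{\|K(Z,R)\|+\epsilon\|\beta^*\|\}=O_p(\alpha_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
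\begin{proof}
The variance inequality follows from \eqref{eq:cv} and \eqref{eq:pyth}. For
normality, put $X_j=(R_j-\E R_j)/\sigma$ and $W=\sum_jX_j$. By \eqref{eq:cv},
Theorem~\ref{thm:beta} and \eqref{eq:rate},
\begin{equation}\label{eq:slutsky}
\frac{\hat\tau_{\hat\beta}-\tau}{\sqrt{\var(\hat\tau_{\beta^*})}}
=W-\frac{Z^\top(\hat\beta-\beta^*)}{\sigma}=W+O_p(\rho_n).
\end{equation}
Let $S_j=\sum_{k\sim j}X_k$ and $Q=K(X,X)=\sum_jX_jS_j$. We have $\var(W)=1$, and
$|X_j|=O(b)$ by \eqref{eq:size}. Lemma~\ref{lem:edge} and the bound
$|S_j|=O(\delta_nb)$ give, respectively,
\[
\E|Q-1|=O(\alpha_n)=O(\rho_n),\qquad
\sum_j|X_j|S_j^2=O(n\delta_n^2b^3)=O(\rho_n).
\]

Let $\varphi(t)=\E e^{\ii tW}$, where $\ii=\sqrt{-1}$. The variable $X_j$ is
centered and independent of $W-S_j$, so $\E\{X_je^{\ii t(W-S_j)}\}=0$. Subtract
these zero terms from $\varphi'(t)=\ii\sum_j\E(X_je^{\ii tW})$ and use
$|1-e^{-\ii x}-\ii x|\le x^2/2$:
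\begin{align*}
\varphi'(t)
&=\ii\sum_j\E\bigl\{X_j(1-e^{-\ii tS_j})e^{\ii tW}\bigr\}\\
&=-t\,\E(Qe^{\ii tW})+O(t^2\rho_n)\\
&=-t\varphi(t)+O\{(|t|+t^2)\rho_n\}.
\end{align*}
Thus the derivative of $e^{t^2/2}\varphi(t)$ tends to zero uniformly on bounded
intervals. Since $\varphi(0)=1$, we get $\varphi(t)\to e^{-t^2/2}$ for every $t$.
L\'evy's continuity theorem gives $W\xrightarrow{d}\mathcal N(0,1)$, and Slutsky's
lemma applied to \eqref{eq:slutsky} completes the proof.
\end{proof}

\section{Additional details}

This section explains two conventions that we took from SLL's proofs. Nothing
above depends on it.

\subsection{Trimming and exact minimization}\label{app:trim}
SLL's main text introduces $\hat\beta$ as a minimizer of \eqref{eq:loss}. A
minimizer need not exist, since $\Delta$ may be indefinite. We compare the two
definitions on the event $\epsilon<\lc/2$ of Appendix~\ref{app:beta}.

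If $r=p$, then $\hat\Sigma$ is positive definite on this event, and \eqref{eq:ger}
is the unique minimizer.

For general $r$, suppose that a minimizer exists almost surely. Then $\hat\Sigma$
is almost surely positive semidefinite. For $v\in\ker\Sigma$ we have
$\E v^\top\hat\Sigma v=v^\top\Sigma v=0$, which forces $\hat\Sigma v=0$ almost
surely. On the event above, $\hat\Sigma$ has rank at least $r$, so
$\ker\hat\Sigma=\ker\Sigma$ and $\hat\Sigma_r=\hat\Sigma$. The minimizers are then
$\hat\beta+v$ with $v\in\ker\Sigma$. They all give the same estimate, because
$Z^\top v=0$. Hence Theorem~\ref{thm:main} holds for any choice of minimizer.

\subsection{The meaning of the dependency graph}\label{app:pairwise}
SLL's main text describes $\Delta$ by marking the pairs for which $D_i$ and $D_j$
are dependent. Their proofs use it as a dependency graph in the sense of
Section~\ref{sec:setup}.

Our proof also applies when the pairwise graph is only contained in a dependency
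graph $\Gamma$ satisfying Assumption~\ref{asp}(c). The proof of
Lemma~\ref{lem:edge} then holds for edge sums over either graph, with dependent
terms counted in $\Gamma$, and one defines $S_j$ and $Q$ using $\Gamma$. Some joint
independence is necessary, however. The next example adapts a known construction;
see \citet{janson1988} and \citet{boglioni2021}.

\begin{example}[Pairwise independence is not enough]
Let $n=m^2$ with $m$ even, and index the units by $i=(u,v)\in\{1,\dots,m\}^2$.
Assign treatments by independent fair coins. Let $x_1,\dots,x_m,y_1,\dots,y_m$ be
the treatments of $2m$ distinct units, coded as $\pm1$. The exposures $D_i=x_uy_v$
are pairwise independent, so the pairwise graph is $\Delta=I_n$. Take
$(d_1,d_2)=(1,-1)$, $\kappa_n=1$ and
\[
Y_i^{(1)}=\ind(u\text{ even}),\qquad Y_i^{(-1)}=\ind(u\text{ odd}),\qquad
F_i^{(1)}=F_i^{(-1)}=(-1)^v .
\]
Then $mT_i=(-1)^u+D_i$ and $mZ_i=(-1)^vD_i(1,1)^\top$. It follows that $\beta^*=0$,
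that $\hat\Sigma=\Sigma$ is the $2\times2$ matrix of ones, and that both covariance
matrices in Appendix~\ref{app:asp} equal $I_2/2$. So SLL's positivity,
boundedness, degree and stability conditions all hold.

By pairwise independence, $Z=O_p(1)$ and
$K(Z,T)=n^{-1}\sum_i(-1)^{u+v}D_i(1,1)^\top=o_p(1)$. The standardized estimator
therefore equals
\[
\Bigl(m^{-1/2}\sum_ux_u\Bigr)\Bigl(m^{-1/2}\sum_vy_v\Bigr)+o_p(1).
\]
Its limit is a product of two independent standard normal variables. This has
variance $1$ and fourth moment $9$, so it is not normal.
\end{example}

\end{document}
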